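\documentclass{article}
\usepackage{times,natbib,amsmath,amssymb,amsthm,enumerate}

\newcommand{\nit}[1]{\mathit{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\boxtheorem}{\hfill $\Box$}
\newcommand{\Psat}{\Pi_{\nit{sat}}}
\newcommand{\Preach}{\Pi_{\nit{reach}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{\bf Query-Answer Causality in Datalog:\\ A Direct Proof of NP-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Salimi and Bertossi showed that deciding whether a tuple is an actual cause for
a boolean Datalog query is NP-complete in data: the problem is in NP for every
fixed program, and NP-hard for some. Their proof rests on the complexity of
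abductive diagnosis. We give a proof of a few lines that relies only on the
NP-hardness of satisfiability. It uses a four-rule program and no exogenous
tuples. A variant shows that, when exogenous edges are allowed, the problem is
NP-complete already for reachability in acyclic graphs.
\end{abstract}

A user who is surprised by the answer to a query will want to know which data
brought it about. \citet{Meliou2010} made this question precise by adapting to
databases the counterfactual account of causation of \citet{Halpern05}. A
database is divided into {\em endogenous} tuples, which may be deleted, and
{\em exogenous} ones, which may not. An endogenous tuple is an {\em actual
cause} if deleting some other endogenous tuples can make the answer depend on it.

For a fixed union of conjunctive queries, causes can be recognized in polynomial
time \citep{Meliou2010,SB15a}. Recursion changes this.
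\citet[Prop.~2.6]{SB15b} established that for Datalog the problem is NP-complete
in data, and that theorem is the subject of this work.

Their argument, whose details appear in \citep{BS17}, has four stages. It starts
from the NP-hardness of relevance in propositional Horn abduction
\citep{Friedrich90}, passes to Horn rules of bounded length, encodes those rules
as data for a fixed Datalog program along the lines of \citep{Eiter97}, and
finally translates abductive relevance into causality.

Later work offers a second route. When all the edges of a directed graph are
endogenous, the causes for reachability are the edges on simple paths from source
to target \citep{Khalil22,Thapa26a}. Recognizing such edges is NP-hard by the
theorem of \citet{Fortune80} on two disjoint paths. This deduction is short, but
its work is done by the switch gadgets in the proof of that theorem. Related
hardness results hold for ontology-mediated queries; see \citep{Bienvenu26} for
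an overview.

Here we need neither abduction nor disjoint paths. We store a CNF formula as a
table, with one tuple per occurrence of a literal, and add one more tuple $\tau$.
Without $\tau$, our query holds when two of the remaining literals contradict
each other. With $\tau$, it also holds when a literal remains in every clause.
So $\tau$ can make a difference exactly when the formula is satisfiable.

The ingredients have a history. Treating $p$ and $\neg p$ as unrelated positive
atoms, and letting a complementary pair yield the goal, is a standard device in
Horn abduction (see \citealp{Eiter95}). Traversing the clauses in order while
avoiding complementary pairs goes back to \citet{Gabow76}. Fixed programs have
been used in reductions from satisfiability for why-provenance
\citep{Calautti23}, and, with a switch atom in the role of our $\tau$, for causes
in Datalog with stratified negation \citep{Thapa26b}.\footnote{That reduction
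relies on negation, so it does not give the theorem for positive Datalog.} Our
contribution is to combine these devices in one positive program for which the
definition of a cause becomes the definition of satisfiability.

Specifically, we do the following:
\begin{enumerate}
\item We prove the theorem of Salimi and Bertossi directly.
  \begin{enumerate}
  \item The lower bound needs four rules, one of them recursive, and no
  exogenous tuples.
  \item Their result on the data complexity of abductive relevance, which was
  the premise of the original proof, follows as a by-product.
  \end{enumerate}
\item As a complement, not needed for the above, we show that exogenous tuples
can take over the test for contradictions. With exogenous edges, deciding
causality is NP-complete for reachability in acyclic graphs.
\end{enumerate}

\section{PRELIMINARIES AND THE CAUSALITY PROBLEM}

An {\em instance} is a finite set $D$ of ground atoms, or tuples, over the
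database predicates. It is partitioned as $D = D^n \cup D^x$ into endogenous and
exogenous tuples.

A {\em boolean Datalog query} is a finite set $\Pi$ of positive, function-free
rules, with a distinguished propositional atom $\nit{ans}$. Rules may mention
constants, every variable of a head occurs in the body, and database predicates
do not occur in heads. We write $D \models \Pi$ when $\nit{ans}$ can be derived
from $D$ with the rules of $\Pi$. For fixed $\Pi$ this can be decided in
polynomial time: the rules have polynomially many ground instances over the
constants of $\Pi$ and $D$, and we apply them until no new atom appears.

\begin{definition} \citep{Meliou2010,SB15b}
\begin{enumerate}[(a)]
\item A tuple $\tau \in D^n$ is an {\em actual cause} for $\Pi$ in $D$ if some
$\Gamma \subseteq D^n$, a {\em contingency set}, satisfies
$D \smallsetminus \Gamma \models \Pi$ and
$D \smallsetminus (\Gamma \cup \{\tau\}) \not\models \Pi$.
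\item The {\em causality decision problem} $\mc{CDP}(\Pi)$ asks, given a
partitioned instance $D$ and $\tau \in D^n$, whether $\tau$ is an actual cause
for $\Pi$ in $D$. \boxtheorem
\end{enumerate}
\end{definition}

It is convenient to name the tuples that are kept,
$S = D \smallsetminus (\Gamma \cup \{\tau\})$. Since a contingency set cannot
contain $\tau$, the definition says that $\tau$ is an actual cause iff there is
a set $S$ with
\begin{equation}\label{eq:wit}
D^x \subseteq S \subseteq D \smallsetminus \{\tau\}, \qquad
S \not\models \Pi, \qquad S \cup \{\tau\} \models \Pi .
\end{equation}
We call such an $S$ a {\em witness} for $\tau$.

The one external result used in our proofs is the NP-hardness of deciding
whether a conjunction $\varphi = C_1 \wedge \cdots \wedge C_m$ of non-empty
propositional clauses is satisfiable \citep{Cook71,Karp72}.

\section{CAUSALITY AND SATISFIABILITY}

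\subsection{CAUSES FROM SATISFYING ASSIGNMENTS}

Let $\Psat$ be the following query, in which $\nit{Lit}$ and $\nit{Last}$ are the
database predicates, and $0$, $+$ and $-$ are constants:
\begin{eqnarray*}
\nit{ans} &\leftarrow& \nit{Lit}(x,y,v,+),\ \nit{Lit}(x',y',v,-).\\
\nit{ans} &\leftarrow& \nit{Sat}(0).\\
\nit{Sat}(x) &\leftarrow& \nit{Lit}(x,y,v,z),\ \nit{Sat}(y).\\
\nit{Sat}(x) &\leftarrow& \nit{Last}(x).
\end{eqnarray*}
The first rule detects a contradiction, and the other three run through the
clauses from last to first. This is all we need for the theorem of Salimi and
Bertossi.\footnote{The two-part form is the meaning given to ``NP-complete in
data'' in \citep[footnote~14]{BS17}. Hardness is not claimed for every program,
since conjunctive queries are also Datalog queries.}

\begin{theorem}\label{thm:main}
(a) $\mc{CDP}(\Pi)$ is in NP for every boolean Datalog query $\Pi$. \
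(b)~$\mc{CDP}(\Psat)$ is NP-hard, even on instances that satisfy the query and
have no exogenous tuples.
\end{theorem}

\begin{proof}
(a) Guess $S$ and check (\ref{eq:wit}) by evaluating $\Pi$ twice.

(b) Given $\varphi = C_1 \wedge \cdots \wedge C_m$, let $\tau = \nit{Last}(m)$ and
\[
D_\varphi = \{\tau\} \cup \{\nit{Lit}(j-1,j,p,+) \mid p \in C_j\}
                     \cup \{\nit{Lit}(j-1,j,p,-) \mid \neg p \in C_j\},
\]
where $1 \leq j \leq m$ and $p$ ranges over the variables of $\varphi$. All
tuples are endogenous, and the construction takes polynomial time. A set
$S \subseteq D_\varphi \smallsetminus \{\tau\}$ is just a set of occurrences of
literals in $\varphi$. Call it {\em consistent} if no variable appears in it with
both signs.

From $S$ alone no $\nit{Sat}$-atom can be derived. Hence $S \not\models \Psat$
iff $S$ is consistent.

From $S \cup \{\tau\}$ we derive $\nit{Sat}(m)$; and for $1 \leq j \leq m$ we
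derive $\nit{Sat}(j-1)$ iff we derive $\nit{Sat}(j)$ and $S$ contains an
occurrence from $C_j$. Hence we derive $\nit{Sat}(0)$ iff $S$ meets every clause.
In particular, $D_\varphi \models \Psat$.

The first rule does not apply when $S$ is consistent, so the witnesses for
$\tau$ are exactly the consistent sets that meet every clause. If there is such
a set, making its literals true satisfies $\varphi$. Conversely, the occurrences
made true by a satisfying assignment form such a set. Thus $\tau$ is an actual
cause iff $\varphi$ is satisfiable.
\end{proof}

\begin{example}\label{ex:one}
For $\varphi = (p \vee q) \wedge \neg p$, the instance $D_\varphi$ is:
\begin{center}
\begin{tabular}[t]{l|c|c|c|c|} \hline
$\nit{Lit}$ & {\it From} & {\it To} & {\it Var} & {\it Sign}\\ \hline
 & 0 & 1 & $p$ & $+$\\
 & 0 & 1 & $q$ & $+$\\
 & 1 & 2 & $p$ & $-$\\ \cline{2-5}
\end{tabular}
\qquad
\begin{tabular}[t]{l|c|} \hline
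$\nit{Last}$ & {\it Clause}\\ \hline
 & 2\\ \cline{2-2}
\end{tabular}
\end{center}
Deleting $\nit{Last}(2)$ alone leaves the query true, because $p$ appears with
both signs. Once $\nit{Lit}(0,1,p,+)$ is deleted, the query still holds, but now
depends on $\nit{Last}(2)$. The two remaining $\nit{Lit}$-tuples spell out the
satisfying assignment: $q$ is true and $p$ is false. \boxtheorem
\end{example}

\subsection{ABDUCTIVE RELEVANCE FROM QUERY CAUSALITY}

We can now recover the result on abduction from which Theorem~\ref{thm:main} was
first obtained \citep[Prop.~2.1]{SB15b}. Fix a program $\Pi$. The input consists
of finite sets $E$ and $\nit{Hyp}$ of tuples, a conjunction $\nit{Obs}$ of ground
atoms, and some $h \in \nit{Hyp}$. A set $\Delta \subseteq \nit{Hyp}$
{\em explains} $\nit{Obs}$ if $\Pi \cup E \cup \Delta$ entails $\nit{Obs}$. The
hypothesis $h$ is {\em relevant} if it belongs to a subset-minimal explanation.

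\begin{proposition}
Deciding relevance is in NP for every fixed Datalog program, and NP-hard for
$\Psat$.
\end{proposition}

\begin{proof}
We claim that $h$ is relevant iff, for some
$S \subseteq \nit{Hyp} \smallsetminus \{h\}$, the set $S \cup \{h\}$ explains
$\nit{Obs}$ and $S$ does not.\footnote{This is the correspondence between causes
and relevant hypotheses in \citep[Props.~2.3 and~2.5]{SB15b}.} If $h$ lies in a
minimal explanation $\Delta$, take $S = \Delta \smallsetminus \{h\}$. Conversely,
$S \cup \{h\}$ includes a minimal explanation. By monotonicity that explanation
is not included in $S$, so it contains $h$.

Guessing $S$ gives membership in NP. For $E = \emptyset$,
$\nit{Hyp} = D_\varphi$, $\nit{Obs} = \nit{ans}$ and $h = \tau$, the condition on
$S$ is (\ref{eq:wit}), so $h$ is relevant iff $\varphi$ is satisfiable.
\end{proof}

\section{REACHABILITY AND QUERY CAUSALITY}

The program $\Psat$ was designed for the reduction. If we make use of exogenous
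tuples, the most familiar recursive query will do. Let $\Preach$ be the following
program, with distinct constants $s$ and $t$:
\begin{eqnarray*}
\nit{ans} &\leftarrow& \nit{Reach}(t).\\
\nit{Reach}(y) &\leftarrow& \nit{Reach}(x),\ \nit{Edge}(x,y).\\
\nit{Reach}(y) &\leftarrow& \nit{Edge}(s,y).
\end{eqnarray*}
An instance is a directed graph, and it satisfies $\Preach$ iff it has an
$s$-$t$ path.

As before, a contradiction will make the query true without $\tau$. This time it
does so through an edge that bypasses $\tau$ and cannot be deleted. The layout, a
chain of variables followed by a chain of clauses with edges across, comes from
hardness proofs for induced paths \citep{Bienstock91,BangJensen12}. A similar
one is used for causes in fault trees by \citet{Caltais26}.

\begin{proposition}\label{pro:reach}
With exogenous edges allowed, $\mc{CDP}(\Preach)$ is NP-complete, even on acyclic
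graphs whose exogenous edges form a disjoint union of stars.
\end{proposition}

\begin{proof}
Membership is Theorem~\ref{thm:main}(a). Given
$\varphi = C_1 \wedge \cdots \wedge C_m$ over $p_1,\ldots,p_n$, arrange the
vertices from left to right in layers
\[
\{s\},\ V_1,\ldots,V_n,\ \{a\},\ \{b\},\ W_1,\ldots,W_m,\ \{t\},
\]
where $V_i = \{p_i,\neg p_i\}$ and $W_j = \{(j,\ell) \mid \ell \in C_j\}$. The
endogenous edges go from each vertex to every vertex of the next layer, and
$\tau$ is the edge from $a$ to $b$. The exogenous edges, or {\em shortcuts}, go
to each $(j,\ell)$ from the complementary literal $\bar\ell$. All edges point to
the right, so the graph is acyclic. Each $(j,\ell)$ lies on exactly one shortcut,
so the shortcuts form disjoint stars. The construction takes polynomial time.

Suppose an assignment satisfies $\varphi$. Choose an $s$-$t$ path $P$ through all
the layers that visits only true literals. Let $S$ consist of the shortcuts and
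the edges of $P$ other than $\tau$. Then $S \cup \{\tau\}$ contains $P$. An
$s$-$t$ path in $S$ would have to follow $P$ up to some true literal $\bar\ell$
and take a shortcut to some $(j,\ell)$. But $\ell$ is false, so $(j,\ell)$ is not
on $P$ and has no outgoing edge in $S$. Hence $S$ is a witness.

Conversely, let $S$ be a witness, and let $P$ be an $s$-$t$ path in
$S \cup \{\tau\}$. It must use $\tau$. Every shortcut jumps over $\tau$, so $P$
uses none of them, and visits each layer once. Make true the literals it visits
in $V_1,\ldots,V_n$, and let $(j,\ell)$ be its vertex in $W_j$. If $\ell$ were
false, then $\bar\ell$ would be on $P$. The shortcut from $\bar\ell$ to
$(j,\ell)$ belongs to $S$, being exogenous, and taking it would turn $P$ into an
$s$-$t$ path in $S$. There is no such path, so $\ell$ is true. Thus every clause
is satisfied.
\end{proof}

\begin{example} (ex.~\ref{ex:one} cont.) \
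The shortcuts are $\neg p \to (1,p)$, $\neg q \to (1,q)$ and
$p \to (2,\neg p)$. Together with them, keep only the path
\[
s \to \neg p \to q \to a \to b \to (1,q) \to (2,\neg p) \to t .
\]
The one shortcut that leaves this path stops at the dead end $(1,p)$. So deleting
the edge $a \to b$ disconnects $t$ from $s$. \boxtheorem
\end{example}

Unless P${}={}$NP, the exogenous edges cannot be dispensed with here. Without
them, an edge of an acyclic graph is a cause iff it lies on an $s$-$t$ path,
which two reachability tests decide. In particular, Proposition~\ref{pro:reach}
is not a new proof of the theorem of \citet{Fortune80}.

\section{CONCLUSIONS}

A witness for a cause must be large enough to make the query true with the tuple,
and small enough to leave it false without. A satisfying set of literals must be
large enough to meet every clause, and small enough to be consistent. Four
Datalog rules make these two pairs of conditions coincide, and this is the whole
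proof of the lower bound.

The variant for reachability also bears on tractable cases. The program
$\Preach$ is {\em guarded}, in that each rule body has an atom containing all its
variables, and a disjoint union of stars has tree-width one. Consequently, unless
P${}={}$NP, guardedness and a bound on the tree-width of $D^x$ alone do not make
causality tractable. The hypothesis of \citep[Prop.~2.7]{SB15b}, which is worded
in terms of $D^x$, must therefore be understood as restricting the endogenous
tuples too. Our construction says nothing against a bound on the tree-width of
the whole instance.

\end{document}
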